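# How Far Do Fair Kernels Extend? Exploring the Deletion of 2-Connected Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtar, Madathil, Misra and Philip study deletion problems in which a solution must contain exactly $k_i$ vertices of colour $i$, for each of $t$ colours. Their kernel for Fair Vertex Cover is polynomial in $k=\sum_i k_i$, with an exponent that does not depend on $t$. We determine how far this extends when the task is to destroy all minors of a fixed 2-connected graph $H$.

Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. With arbitrarily many disjoint colours, the problem has a polynomial kernel if and only if $H$ is a minor of $K_{1,1,4}$. Exactly seven graphs qualify. For every other 2-connected $H$, the exponent of any compression grows at least linearly with $t$, and for planar $H$ linear growth suffices. For deletion to treewidth two, the optimal exponent lies between $t-2$ and $t+O(1)$.

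## 1 Introduction

Suppose an operator must close some stations so that the remaining network has a simple shape, and each district has agreed to a fixed number of closures. Without that agreement, many such problems can be preprocessed down to a size polynomial in the number of closures. We ask when this remains possible with the agreement in place.

We use the model of Akhtar et al. [1]. Each vertex $v$ has a nonempty colour set $c(v)\subseteq[t]$, and $c_i(S)$ counts the vertices of $S$ that have colour $i$. Fix a graph $H$.

> **Fair $H$-Deletion**
>
> **Input:** A $t$-coloured graph $(G,c)$ and budgets $k_1,\dots,k_t$. The parameter is $k=\sum_i k_i$.
>
> **Task:** Decide whether some $S\subseteq V(G)$ has $c_i(S)=k_i$ for all $i$ and leaves $G-S$ without an $H$ minor.

The cases $H=K_2$ and $H=K_3$ are the fair versions of Vertex Cover and Feedback Vertex Set. Akhtar et al. give FPT algorithms for both, and a kernel with $O(k^2+2^tk)$ vertices for the first. In that bound the colours affect the coefficient but not the exponent.

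With one colour, the problem has a polynomial kernel for every planar $H$ [13]. One might therefore expect the behaviour of Fair Vertex Cover to be typical. Among 2-connected graphs $H$, it occurs only finitely often.

Call the colours *disjoint* if every vertex has exactly one. Let $q$ be the number of distinct colour sets in the input. The 2-connected minors of $K_{1,1,4}$ are

$$K_3,\quad C_4,\quad K_{1,1,2},\quad K_{2,3},\quad K_{1,1,3},\quad K_{2,4},\quad K_{1,1,4}.$$

**Theorem 1.** *Let $H$ be 2-connected.*

*(a) If $H$ is a minor of $K_{1,1,4}$, then Fair $H$-Deletion has a kernel of size $(k+q)^{O(1)}$. The size is $k^{O(1)}$ for disjoint colours and $2^{O(t)}k^{O(1)}$ in general.*

*(b) Otherwise, the problem has no polynomial compression, even for disjoint colours, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

Part (b) follows from a bound for each fixed number of colours.

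**Theorem 2.** *Let $H$ be 2-connected and not a minor of $K_{1,1,4}$. Fix $t\ge4$ and $\varepsilon>0$. Put $d=t-2$ if $H$ has no vertex cover of size two, and $d=\lfloor t/2\rfloor-1$ otherwise. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, Fair $H$-Deletion with $t$ disjoint colours has no compression to $O(k^{d-\varepsilon})$ bits.*

**Theorem 3.** *For every connected planar $H$ with at least two vertices, there is a constant $\gamma$ such that, for every fixed $t$, Fair $H$-Deletion has a compression to $O(k^{t+\gamma})$ bits. The colours may overlap.*

Thus for $H=K_4$, that is, deletion to treewidth two, the optimal exponent is $t\pm O(1)$ under the same assumption. Some dependence on $q$ is needed in Theorem 1(a). Edgeless graphs with unit budgets already encode Exact Cover, which then has no polynomial compression in the universe size [9].

The threshold has a structural explanation. The lower bound for $K_{2,5}$ stores a search tree in an outerplanar graph, with a pair of parallel paths at each leaf. Two such pairs can together form a $K_{1,1,4}$ minor, but they cannot form a $K_{2,5}$ minor. We show that excluding $K_{1,1,4}$ rules out every comparable kind of branching.

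## 2 Related Work

Colour budgets have been studied for bipartite vertex cover [16], hitting sets [15] and directed cuts [18]. For $H=K_3$, Theorem 1(a) can also be derived from the reduction of Jansen and van der Steenhoven [17]. Saito and Tamura [21] represent the minimal solutions of some generalized feedback vertex set problems by lists of size exponential in $k$. Giannopoulou et al. [14] show that kernel exponents for minor deletion must depend on the forbidden graphs. In Theorem 2 the forbidden graph is fixed, and the growth comes from the colours alone.

Theorem 3 adapts the near-protrusions of Fomin et al. [13] and the tables that Lokshtanov et al. [20] use for counting. The latter paper also composes cut instances in series, as our first gadget does. Behrend's sets [3] entered kernel lower bounds through Dell and van Melkebeek [10], and we use the many-term version found in [2].

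The proof of Theorem 1(a) borrows three further ideas: tidying a deletion set [4], using rooted $K_{2,2}$ minors to study $K_{2,4}$-minor-free graphs [11], and applying Simon's theorem to path decompositions [7].

## 3 Preliminaries

Graphs are simple, and hidden constants may depend on $H$. We assume $k\ge2$, since smaller values are handled by brute force. A *deletion set* is a set $S$ such that $G-S$ is $H$-minor-free. A *compression* is a polynomial-time reduction to some fixed language, with output length bounded in terms of the parameter.

If $H$ is 2-connected, a graph has an $H$ minor exactly when one of its blocks does. The 2-connected graphs with a vertex cover of size two are $K_{2,p}$ for $p\ge2$ and $K_{1,1,p}$ for $p\ge1$. A *model* of either graph is a triple $(A,A',J)$ of disjoint vertex sets. Here $A$ and $A'$ are connected, and $J$ consists of $p$ vertices adjacent to both. For $K_{1,1,p}$, the sets $A$ and $A'$ must also be adjacent. Such a triple exists exactly when the minor does.

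For planar $H$, let $\eta$ be a constant bounding the treewidth of $H$-minor-free graphs [8].

A *boundaried graph* has a set of labelled boundary vertices, and $P\oplus K$ identifies equal labels. We call $P\oplus K$ a *host* of $P$. Write $P\equiv P'$ if, for every $K$, the graph $P\oplus K$ has an $H$ minor exactly when $P'\oplus K$ does. For each boundary size this relation has finitely many classes (see [20]). It respects gluing and forgetting labels, so classes can be computed by dynamic programming on tree decompositions of bounded width.

We use five known results.

**Proposition 1** ([12]). *For planar $H$, one can in polynomial time either find a deletion set of size $O(k^2)$ or conclude that there is none of size at most $k$.*

**Proposition 2** ([13]). *Given a graph $G$ of treewidth at most $\eta$ and $Z\subseteq V(G)$, one can in polynomial time find $Z'\supseteq Z$ of size $O(|Z|)$ such that every component of $G-Z'$ has at most $2\eta+2$ neighbours.*

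**Proposition 3** ([5]). *For every tree $T$, each graph of pathwidth at least $|V(T)|-1$ has a $T$ minor.*

**Proposition 4** ([22]). *Fix a homomorphism from nonempty words to a finite semigroup. Every word has a factorization tree whose leaves are its letters and whose height is bounded in terms of the semigroup. Each inner node either has two children or has children that all map to the same idempotent.*

Such a tree can be found in polynomial time by dynamic programming over subwords.

**Proposition 5** ([6], building on [10]). *Let $\mathcal L$ be NP-hard and let $\delta>0$ be real. Suppose a polynomial-time algorithm maps any $N$ strings of length $n$ to an instance of $\Pi$ with parameter $n^{O(1)}N^{1/\delta}$. Suppose this instance is positive exactly when some string lies in $\mathcal L$. Then, for every $\varepsilon>0$, $\Pi$ has no compression to $O(k^{\delta-\varepsilon})$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

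## 4 Fair $H$-Deletion with a Constant Number of Colours

### 4.1 The lower bound

In this section we prove Theorem 2. Fix an NP-complete language $\mathcal L$ and an integer $\rho\ge3$. We are given $N$ binary strings of length $n$. Each string will receive an address, and a solution will read one string, bit by bit, by spending colours according to that address.

**The addresses.** Let $\Delta=\lceil N^{1/d}\rceil$.

**Lemma 1.** *In polynomial time one can find $m=O(n^\rho\Delta^{\rho/(\rho-2)})$ and a set $\Lambda\subseteq\{0,\dots,m\}$ of size $\Delta$ with the following property. If $\lambda,\lambda_1,\dots,\lambda_n\in\Lambda$ and $\sum_j\lambda_j=n\lambda$, then every $\lambda_j$ equals $\lambda$.*

*Proof.* Let $D=\lceil(\rho\Delta)^{1/(\rho-2)}\rceil$. The vectors in $\{0,\dots,D-1\}^\rho$ have at most $\rho D^2$ squared lengths, so some $\Delta$ of them lie on one sphere. Read these as integers in base $nD$, and take $m=(nD)^\rho$. Adding $n$ of them causes no carries. An average of points on a sphere lies on that sphere only if the points coincide. ∎

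Index the strings as $x_a$ for $a\in\Lambda^d$, repeating strings if necessary. Define

$$\varphi(a)=\Big(a_1,\dots,a_d,\ dm-\sum_i a_i\Big).$$

Every such vector has coordinate sum $dm$.

We use one *base* colour and *address* colours $1,\dots,d+1$. If $H$ has a vertex cover of size two, we also use *level* colours $1',\dots,d'$. This makes $d+2$ or $2d+2$ colours, and any spare colour gets budget zero. Vertices have the base colour unless we say otherwise.

**The lookup gadgets.**

**Lemma 2.** *For each $\mathcal A\subseteq\Lambda^d$, one can build in polynomial time a coloured graph $\Gamma(\mathcal A)$ with a base-coloured vertex, its handle, such that the following hold.*

1. *Deleting the handle leaves no $H$ minor.*
2. *For each $a\in\mathcal A$, some deletion set has no base vertex, has address-colour counts exactly $\varphi(a)$, and has exactly $\Delta-1$ vertices of each level colour.*
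3. *Take deletion sets of $\Gamma(\mathcal A_1),\dots,\Gamma(\mathcal A_n)$ that contain no base vertex and together use at most $n(\Delta-1)$ vertices of each level colour. Then there are $n$ distinct pairs $(j,a)$ with $a\in\mathcal A_j$ such that the total address-colour counts are at least the sum of their vectors $\varphi(a)$.*

*Proof.* **Case 1: $H$ has no vertex cover of size two.** Then $H$ is not a minor of any $K_{2,p}$. Write $\mathcal A=\{a^1,\dots,a^s\}$.

Take a copy of $H$ and remove an edge $uv$. Add vertices $w_0,\dots,w_s$ and edges $uw_0$ and $w_sv$. For each $\ell\in[s]$, add a *link* of $dm$ common neighbours of $w_{\ell-1}$ and $w_\ell$, coloured according to $\varphi(a^\ell)$. The handle is $u$.

If the handle or an entire link is deleted, every remaining block is a subgraph of $H-uv$ or of $K_{2,dm}$. This gives (1) and (2). If no base vertex and no entire link is deleted, a subdivision of $H$ survives. This gives (3).

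**Case 2: $H$ is $K_{2,p}$ or $K_{1,1,p}$ with $p\ge5$.** Start with the tree of all prefixes of members of $\mathcal A$, rooted at the empty prefix.

- For $0\le i<d$, add leaves so that each prefix of length $i$ has exactly $\Delta$ children. Assign colour $(i+1)'$ to all these children.
- Give each $a\in\mathcal A$ exactly $dm$ leaf children, coloured according to $\varphi(a)$.

Now build a graph. Take pairwise disjoint edges $e_\nu$, one for each node $\nu$. Each non-root node also gets a vertex $s_\nu$, its *switch*, which has the colour of $\nu$.

- For an inner node $\nu$, form a cycle $C_\nu$ through $e_\nu$, the edges of its children, and its switch if it has one.
- For a leaf $\nu$, join $s_\nu$ and one new base vertex to both ends of $e_\nu$. These two vertices form a *twin class*.
- Join $p-2$ new vertices to both ends of the root edge. They form another twin class.

The handle is one end of the root edge. Regard every remaining vertex as a class of size one. Keeping one vertex of each class gives an outerplanar graph, since it is a tree of cycles glued along edges, with at most two cycles on each edge.

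We claim that in any $K_{2,p}$ model $(A,A',J)$ in this graph, $J$ meets at most two classes. A twin has just two neighbours, and they are adjacent. Also, neither $A$ nor $A'$ is a single twin, since $p\ge5$. We may therefore remove all twins from $A$ and $A'$, one at a time. If $J$ met three classes, the outerplanar graph would have a $K_{2,3}$ minor. This proves the claim.

After the handle is deleted, the root twins lie on no cycle. The claim then gives $|J|\le4$ in every block, which proves (1).

Now delete some switches. Call a node *live* if neither its own switch nor that of any ancestor was deleted. We show that an $H$ minor survives exactly when some leaf is live.

Suppose a leaf is live. The cycles above it contain two disjoint paths from the ends of the root edge to the ends of its edge. These paths are adjacent and have $(p-2)+2$ common neighbours. Hence they give a $K_{1,1,p}$ minor.

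Suppose no leaf is live. Deleting the switch of an inner node $\nu$ puts the parts attached to different edges of $C_\nu$ in different blocks. So no block contains both a root twin and two twins of the same leaf. The claim gives $|J|\le\max(p-1,4)<p$.

For (2), take all children of prefixes of $a$, including the children of $a$ itself. Delete the switches of those that are not prefixes of $a$.

For (3), let $z_i$ count the live nodes at depth $i$ in all $n$ gadgets. We have $z_0=n$, and no leaf is live. Therefore

$$z_i\ge\Delta z_{i-1}-n(\Delta-1)\qquad(1\le i\le d),$$

and induction gives $z_d\ge n$. Each live node at depth $d$ is a pair $(j,a)$ with $a\in\mathcal A_j$. The switches of all its children are deleted, which costs $\varphi(a)$. ∎

**The construction.** By the Cook–Levin theorem, we can build a 3-CNF formula of size $n^{O(1)}$ with variables $y_1,\dots,y_n$ and auxiliary variables. A string $y$ extends to a satisfying assignment exactly when $y\in\mathcal L$.

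Form the usual graph of this formula. It has an edge for each variable, whose ends represent the two values, and a triangle for each clause. Each triangle vertex is adjacent to the value that falsifies its literal. Write $y_j^0,y_j^1$ for the two vertices of $y_j$. Add $d$ more cliques $\{g_{i,\lambda}:\lambda\in\Lambda\}$, one for each $i\in[d]$. Call the result $\Gamma_0$.

The variable edges, triangles and added cliques partition $V(\Gamma_0)$. Let $k_0$ be $|V(\Gamma_0)|$ minus the number of parts. Every vertex cover has size at least $k_0$. A cover of size $k_0$ is the complement of an independent set with one vertex in each part. Such a set specifies a string $y\in\mathcal L$ and an address $b\in\Lambda^d$, and every pair $(y,b)\in(\mathcal L\cap\{0,1\}^n)\times\Lambda^d$ arises.

To *link* two vertices, add a new copy of $H$ containing them, with all its other vertices new. Obtain $G$ from the vertices of $\Gamma_0$ as follows.

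1. Link the ends of every edge of $\Gamma_0$.
2. Link $g_{i,\lambda}$ to each of $n(m-\lambda)$ new vertices of colour $i$, and to each of $n\lambda$ new vertices of colour $d+1$.
3. For $j\in[n]$ and $\beta\in\{0,1\}$, let $\mathcal A_j^\beta$ contain the addresses $a$ for which bit $j$ of $x_a$ is $\beta$. Add $\Gamma(\mathcal A_j^\beta)$ and identify its handle with $y_j^\beta$.

The budgets are $k_0$ for the base colour, $nm$ for each colour $i\le d$, $ndm$ for colour $d+1$, and $n(\Delta-1)$ for each level colour. Deleting all the new coloured vertices linked to $g_{1,b_1},\dots,g_{d,b_d}$ leaves exactly $n\varphi(b)$ of the address budgets.

**Proof of correctness.** Suppose $x_b\in\mathcal L$. Delete a vertex cover of size $k_0$ that specifies $(x_b,b)$, and delete the address-coloured vertices linked to each $g_{i,b_i}$. In each of the $n$ gadgets whose handle survives, apply Lemma 2(2) with address $b$. This meets all budgets exactly.

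Each added copy of $H$ and each gadget now contains at most one surviving vertex of $\Gamma_0$. Hence every remaining block lies within one of these pieces, and none of them has an $H$ minor left.

Conversely, let $S$ be a solution. It meets every copy of $H$ from Step 1. Replace each deleted inner vertex of such a copy by an end of the corresponding edge. Together with $S\cap V(\Gamma_0)$, this gives a vertex cover of size at most $k_0$, and hence exactly $k_0$. So $S$ has no base vertices outside these copies. The complement of the cover avoids $S$ and specifies a pair $(y,b)$ with $y\in\mathcal L$.

The set $S$ must contain every address-coloured vertex linked to a vertex $g_{i,b_i}$. Apply Lemma 2(3) to the gadgets at $y_1^{y_1},\dots,y_n^{y_n}$. We obtain $n$ distinct pairs $(j,a)$ with

$$\sum_{(j,a)}\varphi(a)\le n\varphi(b).$$

Both sides have coordinate sum $ndm$, so equality holds. By Lemma 1, every address in the sum is $b$. Since the pairs are distinct, each $j\in[n]$ occurs once. Thus $b\in\mathcal A_j^{y_j}$ for all $j$, which means that $x_b=y\in\mathcal L$.

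**Analysis of the parameter.** The construction takes polynomial time, and

$$k=n^{O(1)}N^{\rho/((\rho-2)d)}.$$

Choose $\rho$ so that $d(\rho-2)/\rho>d-\varepsilon$. Proposition 5 now proves Theorem 2. A polynomial compression for unrestricted $t$ would have one exponent for all $t$, so Theorem 1(b) follows. ∎

### 4.2 A compression for planar $H$

Let $H$ be connected and planar, with $h\ge2$ vertices. The next lemma follows the approach of [13, 20].

**Lemma 3.** *Given $G$, $k$ and a deletion set $X$, one can in polynomial time find $W\supseteq X$ and a family $\mathcal C$ of components of $G-W$, with $|W|+|\mathcal C|\le(k+|X|)^{O(1)}$, as follows. Let $G^\circ=G[W\cup\bigcup\mathcal C]$. For every $S\subseteq V(G)$ with $|S|\le k$:*

*(i) $G-S$ is $H$-minor-free if and only if $G^\circ-S$ is.*

*(ii) Each component of $G-W$ has at most $2\eta+2$ neighbours in $W\setminus X$. If $S$ is a deletion set, each component has at most $\eta+1$ neighbours in $X\setminus S$. If moreover $H$ is a minor of $K_{2,5}$, it has at most one.*

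*Proof.* We use a standard fact. In a tree decomposition of width $\eta$, two vertices joined by $\eta+2$ internally disjoint paths share a bag. By the Helly property, a set whose pairs are all joined in this way has size at most $\eta+1$.

For distinct $x,y\in X$, consider paths from $N(x)$ to $N(y)$ in $G-X$. By Menger's theorem, either $k+\eta+5$ of them are disjoint, or fewer than $k+\eta+5$ vertices meet them all. Let $Z$ be the union of these separators over all pairs of the second kind. Apply Proposition 2 to $G-X$ and $Z$, and put $W=X\cup Z'$.

Any two neighbours in $X$ of one component of $G-W$ form a pair of the first kind. If both avoid $S$, they are joined in $G-S$ by $\eta+5$ internally disjoint paths of length at least two. This proves (ii).

Put $\mu=k+h|W|+\eta+2$. For each $B\subseteq W$ of size at most $\eta+2$ and each class $\tau$, consider the components $C$ with $B\subseteq N(C)$ and $G[C\cup B]\in\tau$. Mark $\mu$ of them, or all of them if there are fewer. Let $\mathcal C$ consist of the marked components.

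For (i), suppose $G^\circ-S$ is $H$-minor-free, and restore the unmarked components one at a time. Suppose restoring $C$ first creates an $H$ minor, and put $B=N(C)\setminus S$. Any two vertices of $B$ are adjacent to $\mu$ common marked components, at least $\eta+2$ of which avoid $S$. Hence $|B|\le\eta+1$.

Take a minimal subgraph $R$ of the current graph minus $S$ that has an $H$ minor. It is connected, meets $W$, and has maximum degree at most $h$. It therefore meets at most $h|W|$ components of $G-W$. So some marked $C'$ avoids both $R$ and $S$ and satisfies $G[C'\cup B]\equiv G[C\cup B]$. Replacing $C$ by $C'$ gives an $H$ minor that was present before $C$ was restored, a contradiction. ∎

**The encoding.** Store the coloured graph $G[W]$ and the sets $N(C)$ for $C\in\mathcal C$. For each $C$, store a table of *options* $(B,\tau,\omega)$. Here $B\subseteq N(C)$ has size at most $3\eta+3$. The option asserts that some $S_C\subseteq C$ has colour summary $\omega$ and satisfies $G[(C\setminus S_C)\cup B]\in\tau$. We specify the summary in each application.

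A *selection* consists of $S_W\subseteq W$ and, for each $C$, an option with $B=N(C)\setminus S_W$. It is *valid* if gluing fixed representatives of the chosen classes to $G[W]-S_W$ gives an $H$-minor-free graph.

By the definition of $\equiv$, a selection is valid exactly when $S_W\cup\bigcup_C S_C$ is a deletion set of $G^\circ$. By Lemma 3(ii), every deletion set of $G$ of size at most $k$ meets the bound on $|B|$.

*Proof of Theorem 3.* Obtain $X$ from Proposition 1 and apply Lemma 3. Let $\omega$ be the vector $(c_i(S_C))_{i\in[t]}$, and keep only vectors within the budgets. There are at most $(k+1)^t$ of these. The tables are computed by dynamic programming over pairs consisting of a class and a vector. Also record which of these vectors are attained by subsets of $V(G)\setminus V(G^\circ)$.

By Lemma 3(i), the input is positive exactly when the colour counts of some valid selection, plus one recorded vector, equal the budgets. For fixed $t$, this takes polynomial time and $O(k^{t+\gamma})$ bits, with $\gamma$ depending only on $H$. ∎

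## 5 A Polynomial Kernel for the Seven Minors

Throughout this section, $H$ is a 2-connected minor of $K_{1,1,4}$. In particular, it is a minor of $K_{2,5}$. We will cut the graph into pieces that meet every small minimal deletion set in a bounded number of vertices. The main step is the following lemma.

**Lemma 4.** *For every $r$ there are a constant $b$ and a polynomial-time algorithm as follows. Given $k$ and an $H$-minor-free graph $P$ with a boundary $B$ of size at most $r$, it finds $Y\subseteq V(P)$ of size $k^{O(1)}$. For every host of $P$, each minimal deletion set of the host of size at most $k$ has at most $b$ vertices in each component of $P-Y$.*

We first reduce $P$ to bounded pathwidth, and then prove the lemma in that case.

### 5.1 Reducing to bounded pathwidth

A *$uv$-fork* consists of two disjoint connected sets, containing $u$ and $v$ respectively, that have two common neighbours outside both sets. We use the following observation twice.

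(∗) *If a graph has no $uv$-fork and $R$ is a $u$–$v$ path, then no component outside $R$ has two neighbours that are nonconsecutive on $R$.*

Indeed, such a component gives a detour around an inner vertex of $R$. That vertex and an inner vertex of the detour are the common neighbours of a fork.

**The reduction rules.** In both rules, $C\subseteq V(P)\setminus B$ is nonempty and connected.

**Rule 1.** If $|N(C)|\le1$, delete $C$.

**Rule 2.** Suppose $N(C)=\{u,v\}$, the edge $uv$ is present, and $F=P[C\cup\{u,v\}]$ has no $uv$-fork. Let $L$ be the interior of a shortest $u$–$v$ path through $C$. If $L\ne C$, delete $C\setminus L$.

Since $P$ has bounded treewidth, both rules can be applied exhaustively in polynomial time.

**Safeness of the rules.** Let $G'$ be a host and let $S\subseteq V(G')$. We show that if $G'-S$ has an $H$ minor, then it has one avoiding the vertices removed by the rule.

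For Rule 1, every block meeting $C$ lies in $P$, which is $H$-minor-free.

For Rule 2, let $R=uLv$. By (∗), each component of $C\setminus L$ attaches within one edge of $R$. The rest of $G'$ attaches at the edge $uv$. If $S$ meets the cycle $R+uv$, then every block of $G'-S$ meeting $C\setminus L$ lies in $F$, and we are done.

Otherwise, take a model $(A,A',J)$ of $H$ in $G'-S$. Since $uv$ is an edge, a connected set remains connected, or becomes empty, when restricted to $V(F)$ or to the complement of $C$. There are two cases.

- *One of the two sets, say $A$, lies in $C$.* Then $J\subseteq V(F)$. If $A'$ meets $F$, restricting it to $F$ gives a model in $F$, because the edge $uv$ replaces any lost adjacency. This is impossible. So $A'$ misses $F$, which forces $J=\{u,v\}$ and $H=C_4$. Replace $A$ by $L$.

- *Neither set lies in $C$.* Remove the vertices of $C$ from both. The edge $uv$ preserves their adjacencies to $J\setminus C$ and to each other. If $J$ meets $C$, then $A$ and $A'$ each contain one of $u,v$. Since $F$ has no fork, $|J\cap C|=1$. Use $L$ as the branch set in place of that vertex.

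Thus both rules preserve the minimal deletion sets of every host. Moreover, each component of a removed set has a clique as its neighbourhood. Restoring it cannot merge components of $P-Y$. It therefore suffices to prove Lemma 4 when neither rule applies.

**Lemma 5.** *If neither rule applies, the pathwidth of $P$ is bounded in terms of $r$.*

*Proof.* By Rule 1, each leaf or isolated node of the block–cutvertex forest contains a vertex of $B$ that is not a cut vertex. So there are at most $r$ such nodes. Delete the cut vertices that have degree at least three in this forest or are adjacent to a node of degree at least three. There are at most $3r$ of them, and what remains consists of disjoint chains of subgraphs of blocks. Hence it suffices to bound the pathwidth of each 2-connected block $Q$.

Call a vertex *special* if it is in $B$ or is a cut vertex of $P$. The block $Q$ has at most $2r$ special vertices.

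Take $2r+6$ copies of a tree of pathwidth four, and join a new vertex to one vertex in each copy. If $Q$ has large pathwidth, it contains this tree as a minor by Proposition 3. Extending the branch sets partitions $V(Q)$ into connected sets $C_0,C_1,\dots,C_{2r+6}$. For $i\ge1$, the set $C_i$ is adjacent to $C_0$ and induces pathwidth at least four.

At least six of the latter sets contain no special vertex. Since $Q$ has no $K_6$ minor, two of these, say $C_1$ and $C_2$, are nonadjacent. The graph $Q-C_1-C_2$ is connected.

By 2-connectivity, there are two disjoint $C_1$–$C_2$ paths. Extend their nonempty interiors to a partition of $V(Q)\setminus(C_1\cup C_2)$ into two connected sets. These sets are adjacent. Contract them to $u$ and $v$, and let $F_i$ be the resulting graph on $C_i\cup\{u,v\}$. If both $F_1$ and $F_2$ had a $uv$-fork, the two forks and the edge $uv$ would give a $K_{1,1,4}$ minor. So assume that $F_1$ has none.

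Choose a longest induced path $L$ in $Q[C_1]$ from a neighbour of $u$ to a neighbour of $v$. Let $K$ be a component of $Q[C_1]-L$. It has a neighbour on $L$, and by (∗) all its neighbours in $F_1$ lie within one edge of $uLv$.

If $K$ were adjacent to $u$, its only neighbour on $L$ would be the first vertex. A shortest path from that vertex through $K$ to a neighbour of $u$ would then extend $L$ to a longer induced path. The same argument applies to $v$.

Since $Q$ is 2-connected and $K$ has no special vertex, $N_P(K)$ is therefore an edge $xy$ of $L$. An $xy$-fork in $P[K\cup\{x,y\}]$ would extend along $uLv$ to a fork in $F_1$. So there is none. As Rule 2 does not apply, $K$ is a path.

Thus $Q[C_1]$ consists of $L$ and paths that each attach to one edge of $L$. Its pathwidth is at most three, a contradiction. ∎

### 5.2 Graphs of bounded pathwidth

A *segment* is a graph with a left and a right *interface*, each a tuple of distinct vertices. The product $MM'$ glues the right interface of $M$ to the left interface of $M'$. A vertex in both interfaces is *persistent*. A segment has *width $w$* if both interfaces have length $w$ and each persistent vertex occupies the same position in both.

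Write $M\preceq M'$ if $M$ is a minor of $M'$ in which the branch set of each interface vertex contains the corresponding interface vertex of $M'$. This relation is preserved by products, and it implies that $M\oplus K$ is a minor of $M'\oplus K$.

The next lemma says that, in the middle of a long repetition, only a bounded number of deletions have any effect.

**Lemma 6.** *Let $M$ have width $w$, and suppose no power of $M$ has a $K_{2,5}$ minor. Let $S$ be a set of non-interface vertices of $M$. There are $S_0\subseteq S$ with $|S_0|\le4w^2$ and positive integers $n_1,\dots,n_4$ such that*

$$M^{n_1}(M-S_0)M^{n_2}\ \preceq\ M^{n_3}(M-S)M^{n_4}.$$

*Proof.* Let $D$ be the set of persistent vertices. All paths and separators below are taken after removing $D$. The set $D$ is kept in every minor and every interface.

*Step 1: a segment with rails.* The maximum number of disjoint left–right paths in $M^n$ is nonincreasing in $n$. Say it equals $\ell\le w$ for all $n\ge n_0$. By Menger's theorem, $M^{n_0}=M_1M_2$, where the middle interface consists of $D$ and $\ell$ other vertices.

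The segment $M_2MM_1$ has $\ell$ disjoint left–right paths, because $M_1(M_2MM_1)M_2=M^{2n_0+1}$ has. These paths permute the $\ell$ nonpersistent positions. Hence some power $U$ of $M_2MM_1$ has $\ell$ disjoint *rails*, each joining equal positions.

Place $S$ in the middle factor $M$ of the first copy of $M_2MM_1$ in $U$. It suffices to find $S_0$ and $x$ such that

$$U-S_0\preceq U^{x}(U-S)U^{x}.\tag{1}$$

Multiplying by $M_1$ on the left and $M_2$ on the right then gives the lemma.

*Step 2: choosing $S_0$.* Let $\mathcal P$ be a maximum family of disjoint left–right paths in $U-S$, each meeting the interfaces only at its ends. Put $j=|\mathcal P|$, and let $Z$ be a left–right separator of size $j$ in $U-S$. Choose a minimal $S_0\subseteq S$ such that $Z\cup S_0$ separates the interfaces in $U$.

Each vertex of $S_0$ is adjacent to two different components of $U-D-Z-S_0$, one meeting each interface. There are at most $w^2$ such pairs of components. Five vertices adjacent to the same pair would give a $K_{2,5}$ minor in a power of $M$. Hence $|S_0|\le4w^2$.

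Write $U-S_0=U_1U_2$, with middle interface $Z\cup D$. Each path of $\mathcal P$ has exactly one vertex in $Z$. It runs in $U_1$ before that vertex and in $U_2$ after it.

*Step 3: reversing the paths.* The family $\mathcal P$ defines a bijection $\pi:I\to I'$ from a set of left positions to a set of right positions. Call a bijection between sets of positions *realizable* if disjoint left–right paths in some power of $U$ induce it. By padding with rails, we may assume that these paths meet the outer interfaces only at their ends. So realizable bijections are closed under composition. We show that $\pi^{-1}$ is realizable, assuming $j\ge1$ since otherwise there is nothing to prove.

Group the positions according to the component of $U-D$ that contains their rail. Since $\pi$ preserves groups, $I$ and $I'$ have equally many positions in each group.

Consider a set of fewer than $j$ vertices in $U^{2j}-D$. It misses an entire copy of $U-D$, because each vertex lies in at most two copies. For some group, it also has fewer vertices on the rails of that group than $I$ has positions in it. So it misses a rail indexed by $I'$ and a rail indexed by $I$ in that group. These two rails and the intact copy connect $I'$ on the left to $I$ on the right.

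By Menger's theorem, some bijection $\sigma:I'\to I$ is therefore realizable. If $\pi\sigma$ has order $o$, then $\pi^{-1}=\sigma(\pi\sigma)^{o-1}$ is realizable too, say in $U^y$.

*Step 4: the minor.* Consider

$$U\cdot U^y\cdot(U-S)\cdot U^y\cdot U.$$

Keep $U_1$ in the first factor and $U_2$ in the last. Join their copies of $Z$ by using, in order:

1. the second parts of the paths of $\mathcal P$;
2. paths realizing $\pi^{-1}$;
3. the paths of $\mathcal P$ in $U-S$;
4. paths realizing $\pi^{-1}$ again;
5. the first parts of the paths of $\mathcal P$.

This gives disjoint paths joining each $z\in Z$ to its own copy. They meet the kept parts only at their ends. Contracting them gives $U_1U_2=U-S_0$, which proves (1). ∎

*Proof of Lemma 4.* Apply the two rules exhaustively. By Lemma 5, for some constant $w$, we can compute a path decomposition with bags of size at most $w$ that all contain $B$. If $|V(P)|\le w$, take $Y=V(P)$. Otherwise, arrange that every bag has size $w$ and that consecutive bags differ by exchanging one vertex. Then $P$ is a product of *letters*, namely the width-$w$ segments induced by two consecutive bags. Up to isomorphism, there are finitely many letters.

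The *type* of a width-$w$ segment records its persistent positions. For every subset of these positions, it also records the $\equiv$-class obtained by deleting the corresponding vertices. Types form a finite semigroup under the product. Take a factorization tree from Proposition 4.

Visit its root. At a visited node with at most $4k+2$ children, visit all children. At any other visited node, visit the first $2k+1$ and the last $2k+1$ children. Let $Y$ be the union of the interfaces of all visited nodes. The height is constant, so $|Y|=k^{O(1)}$.

Every vertex of a letter is an interface vertex. Hence each component of $P-Y$ lies inside the product of the unvisited children of one visited node. All children of that node have the same idempotent type. Let $D$ be their common set of persistent vertices. Then $B\subseteq D\subseteq Y$, and every other vertex lies in at most two children.

Let $S$ be a minimal deletion set of a host, with $|S|\le k$. Some child $E$ among the first $2k+1$ avoids $S\setminus D$, and so does some child $E'$ among the last $2k+1$. Let $M$ be the product of the children strictly between them. Put $S_M=(S\cap V(M))\setminus D$. This set avoids the interfaces of $M$, and it suffices to show that $|S_M|\le4w^2$.

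Delete $S\setminus S_M$ from the host, and delete $S\cap D$ from the segments. The remaining graph has the form $K\oplus EME'$, and $S_M$ is a minimal deletion set of it. By idempotence,

$$E\equiv E'\equiv M^n\qquad\text{for all }n\ge1.$$

Since $M$ is $H$-minor-free, so are its powers. They therefore have no $K_{2,5}$ minor, and Lemma 6 gives a set $S_0\subseteq S_M$ of size at most $4w^2$.

The graph $K\oplus E(M-S_M)E'$ is $H$-minor-free. By equivalence, so is $K\oplus M^{n_3}(M-S_M)M^{n_4}$. Hence so is its minor $K\oplus M^{n_1}(M-S_0)M^{n_2}$, and by equivalence again, so is $K\oplus E(M-S_0)E'$. Minimality gives $S_M=S_0$. ∎

### 5.3 The kernel

We now prove Theorem 1(a). First merge all colours of budget zero into one colour. Then $t\le k+1$, and $q$ has not increased.

**Tidying the deletion set.** Obtain $X_0$ from Proposition 1. For each $x\in X_0$, the graph $G-(X_0\setminus\{x\})$ has treewidth at most $\eta+1$. Compute a smallest deletion set $Y_x$ of this graph that avoids $x$.

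If $|Y_x|>k$, call $x$ *forced*. It then belongs to every deletion set of $G$ of size at most $k$. Let $X$ be $X_0$ together with the sets $Y_x$ for all unforced $x\in X_0$. Then $|X|=O(k^3)$, and $G-(X\setminus\{x\})$ is $H$-minor-free for every unforced $x\in X$.

**Splitting the components.** Apply Lemma 3 to $X$. For each $C\in\mathcal C$, consider every set $B$ consisting of $N(C)\setminus X$ and at most one unforced vertex of $N(C)\cap X$. The graph $P=G[C\cup B]$ is $H$-minor-free, and $|B|\le2\eta+3$. Apply Lemma 4 to each such $P$. Let $X^*$ be the union of $W$ and all the resulting sets $Y$. It is a deletion set of size $k^{O(1)}$.

Let $S$ be a minimal deletion set of $G$ with $|S|\le k$. By Lemma 3(i), it lies in $G^\circ$. For $C\in\mathcal C$, Lemma 3(ii) shows that

$$B=(N(C)\setminus X)\cup((N(C)\cap X)\setminus S)$$

is one of the sets we considered. We have $N(C)\setminus B\subseteq S$. Deleting these vertices from $G$ leaves a host of $G[C\cup B]$, in which the rest of $S$ is a minimal deletion set. Hence $S$ has at most $b$ vertices in each component of $G-X^*$.

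**The final instance.** Apply Lemma 3 again, now to $X^*$, and use the encoding of Section 4.2. Allow only sets $S_C$ of size at most $b$. Let the summary of $S_C$ be the multiset of colour sets of its vertices. For each colour set $\kappa$ in the input, also store the number $n_\kappa$ of vertices with that colour set, capped at $k$.

For a selection, let $s_\kappa$ be the number of deleted vertices with colour set $\kappa$. The encoded question asks for a valid selection and integers $s'_\kappa$ such that

$$s_\kappa\le s'_\kappa\le n_\kappa\quad\text{for all }\kappa,\qquad\sum_{\kappa\ni i}s'_\kappa=k_i\quad\text{for all }i.$$

**Proof of correctness.** A fair solution contains a minimal deletion set of size at most $k$. That set lies in the new graph $G^\circ$ and has at most $b$ vertices in each component of the new family $\mathcal C$. It gives a valid selection, and the fair solution supplies the numbers $s'_\kappa$.

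Conversely, the displayed conditions imply that the selection deletes at most $k$ vertices. By Lemma 3(i), it gives a deletion set of $G$. Adding $s'_\kappa-s_\kappa$ further vertices of each colour set $\kappa$ makes it fair.

**Analysis of the size and running time.** The tables are computed by trying all sets of at most $b$ vertices. The running time is polynomial, with an exponent independent of $t$. The encoding has $(k+q)^{O(1)}$ bits, and the encoded question is in NP.

Fair $H$-Deletion is NP-hard already with one colour [19]. So the encoding can be translated back into an instance of size $(k+q)^{O(1)}$. Finally, $q<2^t$ always, and $q\le k+1$ for disjoint colours. This proves Theorem 1(a). ∎

## 6 Conclusion

Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, exactly seven 2-connected graphs $H$ allow a kernel exponent that is independent of the number of colours. For every other planar 2-connected $H$, the optimal compression exponent is $\Theta(t)$.

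Several questions remain. For $K_{2,p}$ and $K_{1,1,p}$ with $p\ge5$, we place the exponent only between $t/2-O(1)$ and $t+O(1)$. For nonplanar $H$ we prove only the lower bound. We have not optimized the exponents in Theorem 1(a), and we do not classify graphs that are not 2-connected or families of several forbidden minors.

## References

1. S. S. Akhtar, J. Madathil, P. Misra, G. Philip. Addressing bias in algorithmic solutions: Exploring vertex cover and feedback vertex set. arXiv:2507.14509.
2. A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA 2014.
3. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
4. R. van Bevern, H. Moser, R. Niedermeier. Approximation and tidying—a problem kernel for s-plex cluster vertex deletion. Algorithmica, 2012.
5. D. Bienstock, N. Robertson, P. Seymour, R. Thomas. Quickly excluding a forest. J. Combin. Theory B, 1991.
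6. H. L. Bodlaender, B. M. P. Jansen, S. Kratsch. Kernelization lower bounds by cross-composition. SIAM J. Discrete Math., 2014.
7. M. Bojańczyk, Mi. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. LICS 2016.
8. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
9. H. Dell, D. Marx. Kernelization of packing problems. SODA 2012.
10. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J. ACM, 2014.
11. M. N. Ellingham, E. A. Marshall, K. Ozeki, S. Tsuchiya. A characterization of $K_{2,4}$-minor-free graphs. SIAM J. Discrete Math., 2016.
12. F. V. Fomin, D. Lokshtanov, N. Misra, G. Philip, S. Saurabh. Hitting forbidden minors: Approximation and kernelization. SIAM J. Discrete Math., 2016.
13. F. V. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. FOCS 2012.
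14. A. C. Giannopoulou, B. M. P. Jansen, D. Lokshtanov, S. Saurabh. Uniform kernelization complexity of hitting forbidden minors. ACM Trans. Algorithms, 2017.
15. T. Inamdar, L. Kanesh, M. Kundu, N. Purohit, S. Saurabh. Fixed-parameter algorithms for fair hitting set problems. arXiv:2307.08854.
16. B. M. P. Jansen. Constrained bipartite vertex cover: The easy kernel is essentially tight. STACS 2016.
17. B. M. P. Jansen, B. van der Steenhoven. Kernelization for counting problems on graphs: Preserving the number of minimum solutions. arXiv:2310.04303.
18. S. Kratsch, S. Li, D. Marx, Ma. Pilipczuk, M. Wahlström. Multi-budgeted directed cuts. arXiv:1810.06848.
19. J. M. Lewis, M. Yannakakis. The node-deletion problem for hereditary properties is NP-complete. J. Comput. Syst. Sci., 1980.
20. D. Lokshtanov, P. Misra, S. Saurabh, M. Zehavi. Kernelization of counting problems. arXiv:2308.02188.
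21. R. Saito, Y. Tamura. $k$-product lists for (generalized) feedback vertex sets: A tool for designing FPT algorithms. arXiv:2611.15024.
22. I. Simon. Factorization forests of finite height. Theoret. Comput. Sci., 1990.
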